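\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{note}{Note}

\newcommand{\MA}{\mathbb{A}}
\newcommand{\MH}{\mathbb{H}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}

\title{A Short Proof of the Access Bandwidth Bound for
Degraded Read Friendly ($K+2,K,2$)-MDS Array Codes under Linear Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminary}
\emph{Notation:}
\begin{itemize}
\item $K\ge1$, $N\triangleq K+2$, and $[n]\triangleq\{1,\ldots,n\}$.
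\item All matrices are over a finite field $\CF_q$ of any characteristic.
\item The pair $(j,t)\in[N]\times[2]$ labels symbol $t$ of node $j$, and
$\CS_t\triangleq[N]\times\{t\}$.
\item $\CL$ consists of the $2\times2$ matrices whose first column is zero and
whose second column has no zero entry. Exchanging the columns gives $\CR$.
\end{itemize}

Consider a degraded read friendly MDS array code, that is, a code with a
parity-check matrix
\begin{equation}\label{eq:H}
\MH=\begin{bmatrix}\MI&\MI&\cdots&\MI\\ \MA_1&\MA_2&\cdots&\MA_N\end{bmatrix}
\end{equation}
of $2\times2$ blocks, where $\MI$ is the identity and every two block columns
form an invertible matrix. Let $h_{j,t}\in\CF_q^4$ be column $t$ of block column
$j$. Any two of these $2N$ columns are linearly independent, because they lie
in a common invertible matrix. The repair model is that of Wu, Han, Li, Bai,
Zhang, Chen, and Wu \cite{WHL}.

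\begin{definition}\label{def:repair}
A repair process $P_R$ consists of a partition $\CI^{(1)},\ldots,\CI^{(R)}$ of
$[N]$ and $2\times4$ matrices $\MM^{(1)},\ldots,\MM^{(R)}$. Node $i\in\CI^{(r)}$
uses $\MM_i\triangleq\MM^{(r)}$, and $\MM_i\,[\,h_{i,1}\ h_{i,2}\,]$ is required
to be invertible.
\end{definition}

Node $i$ is recovered by solving the two checks $\MM_i\MH$. A symbol of another
node has to be read exactly when its column in $\MM_i\MH$ is nonzero.

\begin{definition}\label{def:bandwidth}
The unread set of node $i$ is $\CU_i\triangleq\{(j,t):\MM_ih_{j,t}=0\}$. The
total access bandwidth of $P_R$ is
\begin{equation}\label{eq:B}
B(P_R)\triangleq2N(N-1)-\sum_{i\in[N]}|\CU_i|.
\end{equation}
\end{definition}

\begin{note}
In \cite{WHL}, a helper's block of $\MM_i\MH$ costs $0$ if it is zero, $1$ if it
lies in $\CL\cup\CR$, and $2$ otherwise. This is at least its number of nonzero
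columns, so a lower bound on \eqref{eq:B} also holds for that cost.
\end{note}

The main theorem of \cite{WHL} is stated for the following relaxation, whose
arrays need not come from a code.

\begin{definition}\label{def:relax}
Take a partition $\CI^{(1)},\ldots,\CI^{(R)}$ of $[N]$ and an $R\times N$ array
$\bar{\MH}$ of $2\times2$ blocks $\bar{\MH}^{(r)}_j$, and put
$\CJ_r\triangleq\{j:\bar{\MH}^{(r)}_j\in\CL\cup\CR\}$. Require that
\begin{itemize}
\item $\bar{\MH}^{(r)}_i$ is invertible for $i\in\CI^{(r)}$;
\item each row $r$ has a type, $\CL$ or $\CR$, which contains
$\bar{\MH}^{(r)}_j$ for all $j\in\CJ_r$;
\item $|\CJ_r\cap\CJ_s|\le1$ for distinct rows $r,s$ of the same type.
\end{itemize}
Then $\bar B^*(R)$ is the minimum of
$B(\bar{\MH})\triangleq2N(N-1)-\sum_{r\in[R]}|\CI^{(r)}|\,|\CJ_r|$ over all such
partitions and arrays.
\end{definition}

That theorem \cite[Theorem 5]{WHL} says that
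$\bar B^*(R)\ge\min\{\Delta_3,\Delta_4\}$ for all $R\in[N]$, where
\begin{align}
\Delta_3&\triangleq\min_{\substack{a+b+c=N\\ a\le b}}
\Big[2N(N-1)-N^2+a^2+b^2+c^2+a(c-1)\Big],\label{eq:D3}\\
\Delta_4&\triangleq\min_{\substack{a+b+c+d=N\\ a\le b,\ c\le d}}
\Big[2N(N-1)-a(b+1)-b(N-b)-c(d+1)-d(N-d)\Big].\label{eq:D4}
\end{align}
We take the variables to be positive integers, with $\Delta_4=\infty$ for $N=3$.
Allowing zeros could only weaken the bound.

We prove the lower bound $\Delta_3$ for both $\bar B^*(R)$ and $B(P_R)$. The only
earlier proof known to us is that of \cite{WHL}. It puts repair matrices into
normal forms, solves the cases $R=2$ and $R=3$, and reduces larger arrays to at
most four rows by merging rows. The proof below treats all $R$ at once, by
comparing the unread sets with at most two large ones.

No earlier result is assumed, but three ideas are borrowed. Conditions (C2) and
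(C3) below are versions of Theorems 1 and 2 and Lemma 4 of \cite{WHL}. Viewing
unread symbols as columns in the kernel of a repair matrix follows Liu and Wu
\cite{LW}; see also \cite[Section 2]{Wu}. Bounding the number of nodes that share
an access pattern by the number of nodes from which it saves nothing is done in
\cite{WHL} and by Zhang, Li, and Hu \cite{ZLH}. The papers \cite{ZLH,Wu} treat
codes that need not have the form \eqref{eq:H}. Their field-independent access
bounds are about $4N/3$ per node, whereas $\Delta_3/N$ is about $10N/7$.

\section{Some properties}

\begin{definition}
A family $\CU_1,\ldots,\CU_N$ of subsets of $[N]\times[2]$ is admissible if
\begin{itemize}
\item[] (C1) $\CU_i$ contains neither $(i,1)$ nor $(i,2)$;
\item[] (C2) any two of the sets are equal or share at most one element;
\item[] (C3) every $\CU_i$ that meets both $\CS_1$ and $\CS_2$ has exactly two
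elements.
\end{itemize}
\end{definition}

\begin{lemma}\label{lm:admissible}
The unread sets of any repair process are admissible.
\end{lemma}
\begin{IEEEproof}
The invertibility of $\MM_i\,[\,h_{i,1}\ h_{i,2}\,]$ gives (C1) and shows that
$\ker\MM_i$ has dimension $2$. Any two columns of $\MH$ in this kernel therefore
span it. So any two elements of $\CU_i$ determine $\CU_i$, which gives (C2).

For (C3), let $(j,1),(k,2)\in\CU_i$, where $j=k$ is allowed. Every vector in
$\ker\MM_i$ has the form $xh_{j,1}+yh_{k,2}$, and by \eqref{eq:H} its top two
entries are $(x,y)$. If this vector is a column of $\MH$, then $(x,y)$ is $(1,0)$
or $(0,1)$. Hence $\CU_i=\{(j,1),(k,2)\}$.
\end{IEEEproof}

\begin{lemma}\label{lm:exceptional}
For any admissible family and each $t\in[2]$, there is a set $\CX_t\subseteq[N]$
with $0<|\CX_t|<N/2$ such that every $\CU_i\subseteq\CS_t$ satisfies
\begin{equation}\label{eq:alt}
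|\CU_i|\le|\CX_t|+1\qquad\text{or}\qquad
\big(\,i\in\CX_t\text{ and }|\CU_i|=N-|\CX_t|\,\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that some $\CU_k\subseteq\CS_t$ has more than $N/2$ elements, and take
$\CX_t=\{j:(j,t)\notin\CU_k\}$. Then $|\CX_t|<N/2$, and $k\in\CX_t$ by (C1). If
$\CU_i=\CU_k$, the second alternative holds, again by (C1). Any other
$\CU_i\subseteq\CS_t$ has at most one element in $\CU_k$, by (C2), and at most
$|\CX_t|$ elements outside $\CU_k$, so the first alternative holds.

If there is no such $\CU_k$, take any $\CX_t$ of size $\lceil N/2\rceil-1$, which
is positive since $N\ge3$. The first alternative then always holds.
\end{IEEEproof}

\section{Lower bound on $B(P_R)$}

For positive integers $a,b,c$ with sum $N$, put
\begin{equation}\label{eq:F}
F(a,b,c)\triangleq a(b+1)+b(N-b)+c(N-c)=2ab+2bc+ac+a.
\end{equation}
Expanding $N^2=(a+b+c)^2$ shows that the bracket in \eqref{eq:D3} equals
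$2N(N-1)-F(a,b,c)$. If $a>b$, then $F(b,a,c)-F(a,b,c)=(a-b)(c-1)\ge0$. The
condition $a\le b$ can therefore be dropped, and
\begin{equation}\label{eq:D3F}
\Delta_3=2N(N-1)-\max_{a+b+c=N}F(a,b,c).
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge3$ and $R\in[N]$. Every repair process of an MDS array code of the form
\eqref{eq:H} satisfies $B(P_R)\ge\Delta_3$. Moreover,
\[
\bar B^*(R)\ge\Delta_3\ge\min\{\Delta_3,\Delta_4\}.
\]
\end{theorem}
\begin{IEEEproof}
Both $B(P_R)$ and $B(\bar{\MH})$ have the form $2N(N-1)-\sum_i|\CU_i|$ for an
admissible family. For $P_R$, this is Lemma \ref{lm:admissible}. For $\bar{\MH}$
and $i\in\CI^{(r)}$, take $\CU_i=\CJ_r\times\{1\}$ if row $r$ has type $\CL$, and
$\CU_i=\CJ_r\times\{2\}$ otherwise. The first and third requirements of
Definition \ref{def:relax} give (C1) and (C2), and (C3) is vacuous.

Take $\CX_1,\CX_2$ from Lemma \ref{lm:exceptional}; they need not be disjoint.
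Put $b=|\CX_1|$ and $c=|\CX_2|$, and assume $b\ge c$ by symmetry. Since
$1\le c\le b<N/2$, the integer $a=N-b-c$ is positive and
\[
2\le b+1\le N-b\le N-c.
\]
By (C3) and \eqref{eq:alt}, every node has $|\CU_i|\le b+1$, except for at most
$b$ nodes with $|\CU_i|=N-b$ and at most $c$ further nodes with $|\CU_i|=N-c$.
Hence
\begin{equation}\label{eq:count}
\sum_{i\in[N]}|\CU_i|\le a(b+1)+b(N-b)+c(N-c)=F(a,b,c),
\end{equation}
and \eqref{eq:D3F} completes the proof.
\end{IEEEproof}

\begin{example}
The three-row pattern of \cite[Lemma 12]{WHL} shows where the three terms of
\eqref{eq:count} come from. Take disjoint sets $\CX_1,\CX_2$ of sizes $b,c$, and
fix $k\in\CX_2$. Let $\CU_i=([N]\setminus\CX_t)\times\{t\}$ for $i\in\CX_t$, and
let $\CU_i=(\CX_1\cup\{k\})\times\{1\}$ for the other $a$ nodes. This family is
admissible, and its sizes add up to $F(a,b,c)$.
\end{example}

\section{Numerical results}

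The bound is evaluated numerically in \cite{WHL} for $4\le N\le200$, and by Li
and Tang \cite{LT} for $4\le N\le50$. The next lemma, which is not needed for
Theorem \ref{thm:main}, evaluates it for every length.

\begin{lemma}
For all $N\ge3$,
\[
\min\{\Delta_3,\Delta_4\}=\Delta_3=\left\lceil\frac{10N^2-16N-2}{7}\right\rceil.
\]
\end{lemma}
\begin{IEEEproof}
In \eqref{eq:D4} we may assume $b\ge d$, by exchanging the pairs $(a,b)$ and
$(c,d)$. Then $c(d+1)\le c(b+1)$, so the bracket is at least
$2N(N-1)-F(a+c,b,d)\ge\Delta_3$. This proves the first equality.

For the second, let $a+b+c=N$ and $m=a+c$. Then $F(a,b,c)=2m(N-m)+a(c+1)$, and
completing squares gives
\[
F(a,b,c)=\frac{4N^2+2N+2}{7}-\frac{(7m-4N-1)^2}{28}-\frac{(a-c-1)^2}{4}.
\]
Choose the integer $m$ with $|7m-4N-1|\le3$. Since $N\ge3$, we have $1<m<N$, so
$a=\lceil m/2\rceil$, $c=\lfloor m/2\rfloor$, and $b=N-m$ are positive. For this
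choice the two subtracted terms total at most $9/28+1/4<1$. As $F$ takes integer
values, its maximum is $\lfloor(4N^2+2N+2)/7\rfloor$. Now apply \eqref{eq:D3F}.
\end{IEEEproof}

For $N=4,6,26,32$ the bound equals $14,38,906,1390$, respectively. The lengths
$N=4$ and $N=6$, listed in \cite{WHL} as exceptions to
$\min\{\Delta_3,\Delta_4\}=\Delta_3$, are ties: the choices $(1,1,1,1)$ and
$(1,2,1,2)$ in \eqref{eq:D4} give $14$ and $38$. Repairing every node from $K$
whole nodes reads $2NK$ symbols in total, and $\Delta_3/(2NK)$ tends to $5/7$ as
$N$ grows.

\end{document}
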